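# What selects the very important weights in spike-and-slab learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each synapse of a network is trained as a spike-and-slab distribution, a few synapses become deterministic and carry the task, although nothing in the loss rewards sparsity. Here we ask which synapses these are. We first derive an exact learning equation for the spike probability, and then analyze the learning when the output is linear in the trained weights. Each synapse turns out to have a finite budget of squared gradient, which it spends by becoming deterministic. Under a restricted isometry condition, the gradient flow from the symmetric initialization recovers every $k$-sparse teacher exactly, and the very important weights are precisely the synapses of the teacher. For random inputs this takes of order $k\log(N/k)$ observations, with no penalty and no vanishing initial scale. If the teacher's weights decay quickly, of order $k+\log N$ observations suffice, even where $\ell_1$ minimization provably fails. Removing the stochastic part of the learning rule destroys the recovery. Weight uncertainty is thus a selection mechanism in its own right.

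## I. Introduction

Not all synapses matter equally. Zou, Li and Huang [1], extending a method for feedforward networks [2], trained recurrent networks in which every connection is drawn from its own spike-and-slab (SaS) distribution. They found that about one percent of the recurrent connections end with no spike mass, no slab variance and a nonzero mean. Deleting these *very important* (VIP) weights reduces the accuracy to chance, whereas deleting as many random weights has little effect. Apart from a weak weight decay, their objective is the task loss alone. It is therefore natural to ask what selects the VIP weights, and whether they are the connections that actually generated the data.

Existing theories of trainable gates concern penalized objectives. Bernoulli gates are used with a sparsity prior in the variational garrote [3], and with an $\ell_0$ penalty in exact gradient pruning [4]. Both contain the variance term that appears below. Support recovery is known for the global minimizer of a penalized stochastic-gate risk [5], and adaptive dropout rules can be rewritten as explicit penalties [6]. These results do not say which of the many zero-loss networks is reached when the penalty is absent.

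Sparsity without a penalty is best understood for diagonal linear networks, whose gradient flow approaches the interpolant of least $\ell_1$ norm as the initial scale tends to zero [7–9]. At a positive scale an error remains, for which matching upper and lower bounds are known [10]. Label noise can replace the small initialization [11], and in the limit of vanishing step size it yields a weighted $\ell_1$ bias [12]. The benchmark for these mechanisms is thus $\ell_1$ minimization, which they reach in a limit.

In this work, we show that SaS learning matches the order of this benchmark with exact recovery, and surpasses it for teachers with rapidly decaying weights. We use the symmetric initialization of Ref. [1] and a class of models that includes the linear version of its toy unit. To our knowledge, these are the first recovery guarantees for trainable gates without a penalty.

The mechanism is a continuous form of greedy selection. It recalls inverse scale space flows, which integrate a correlation up to a threshold [13]. From the theory of orthogonal matching pursuit we borrow two ideas: to tolerate $O(k)$ wrong selections [14], and to exploit decaying coefficients [15]. Here, however, no selection rule is built into the algorithm. It arises from gradient descent on the expected error.

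## II. Model and Ensemble Training

We consider $N$ synapses. At every step $s$ of the network dynamics, the weight $w_j(s)$ is drawn independently from

$$\pi_j\,\delta(w)+p_j\,\mathcal N(w\,|\,m_j,\Xi_j),\qquad p_j=1-\pi_j .$$

Its mean and variance are

$$\mu_j=p_jm_j,\qquad v_j=p_j\pi_jm_j^2+p_j\Xi_j. \tag{1}$$

The mean-field loss $\mathcal L$ of Ref. [1], averaged over its Gaussian variables, depends on the hyper-parameters only through $\mu$ and $v$. We define

$$g_j=-\frac{\partial\mathcal L}{\partial\mu_j},\qquad d_j=2\frac{\partial\mathcal L}{\partial v_j},\qquad a_j=d_j\pi_jm_j,\qquad e_j=g_j-a_j .$$

Thus $g_j$ is the pull of the task on the mean weight. The *load* $a_j$ is the opposing pull due to the noise of the synapse. By the chain rule, gradient flow in the training time $t$ reads

$$\dot m_j=p_je_j,\qquad \dot p_j=m_je_j+\tfrac12d_j\,(m_j^2-\Xi_j),\qquad \dot\Xi_j=-\tfrac12d_jp_j. \tag{2}$$

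For the middle equation, substitute $g_j=e_j+d_j\pi_jm_j$ in
$-\partial\mathcal L/\partial p_j=m_jg_j-\frac12d_j[(1-2p_j)m_j^2+\Xi_j]$.

Equation (2) holds for any architecture, wherever $\mathcal L$ is differentiable. It shows that a synapse whose mean has equilibrated ($e_j=0$) keeps gaining reliability as long as noise is harmful ($d_j>0$) and $m_j^2>\Xi_j$.

From now on the vector of all outputs is linear in the trained weights, $f=\sum_{s,j}J_j(s)w_j(s)$. The vector $J_j(s)$ is the credit of synapse $j$ at step $s$. For a target $y$,

$$\mathcal L=\tfrac12\mathbb E|y-f|^2=\tfrac12|y-X\mu|^2+\tfrac12\sum_jd_jv_j, \tag{3}$$

where $X$ has columns $x_j=\sum_sJ_j(s)$, $d_j=\sum_s|J_j(s)|^2$, and $|\cdot|$ is the Euclidean norm. Hence $g=X^{\top}(y-X\mu)$. Only two moments enter Eq. (3), so the mean-field and sampled networks have the same loss.

The basic example is the toy unit of Ref. [1] with a linear output,

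$$h(s)=(1-\alpha)h(s-1)+\alpha\sum_jw_j(s)r_j(s),\qquad h(0)=0, \tag{4}$$

with $0<\alpha\le1$ and $f=(h(1),\dots,h(n))$. A linear readout of given reservoir activities also has the form (3). So does a recurrent layer whose currents are fitted while its rates are clamped to those of a teacher.

We start from the symmetric point $m_j=0$, $\pi_j=\frac12$, $\Xi_j=1/N$. A velocity in Eq. (2) is set to zero when it would take $p_j$ out of $[0,1]$ or make $\Xi_j$ negative. This is a projected gradient flow of a polynomial on a convex set, so it has a unique locally Lipschitz solution [16]. The solution is global, because its displacement up to time $t$ is at most $\sqrt{t\mathcal L(0)}$.

We fix $\Lambda\ge1$ and assume throughout that

$$\Lambda^{-1}\le d_j\le\Lambda,\qquad |y|\le c_0,\qquad N\ge 1/c_0, \tag{5}$$

where $c_0>0$ is a sufficiently small constant depending only on $\Lambda$. The condition on $y$ is met by rescaling the known target. It does not depend on the dimensions or on the accuracy sought. The letter $C$ denotes constants that depend only on $\Lambda$. For a set $S$ of synapses, $u_S$ is the vector $u$ with its entries outside $S$ set to zero.

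## III. Results

In this section we state three results, under increasingly specific assumptions on the data. The proofs are given in Sec. IV and Appendix A.

### A. Fate of a single synapse

The loss (3) is not convex in the hyper-parameters. For instance, a state with all $\pi_j=1$ and all $|m_j|$ large is a local minimum. The flow avoids such states for any inputs.

**Theorem 1.** *Let $\mathcal L_{\min}=\frac12\min_w|y-Xw|^2$. Then $\mathcal L(t)-\mathcal L_{\min}=o(1/t)$, and all $\Xi_j$ vanish for $t\ge8\Lambda/N$. Each $\pi_j$ converges, and either $\pi_j\to0$ or $m_j\to0$. If $\liminf_t|m_j(t)|>0$, then $\pi_j=0$ from a finite time on.*

A synapse therefore either becomes deterministic or falls silent. We next determine which ones survive.

### B. Exact recovery of a sparse teacher

Let $n$ be the rank of $X$, let $\Gamma=N/n$, and let $P$ be the orthogonal projection onto the row space of $X$. We assume that

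$$\Gamma\ge2\Lambda,\qquad\text{the nonzero eigenvalues of }X^\top X\text{ are at least }1/\Lambda. \tag{6}$$

We call a set $T$ of synapses *well conditioned* if

$$\Lambda^{-1}|u|^2\le\Gamma|Pu|^2\le\Lambda|u|^2\quad\text{for all }u\text{ supported on }T. \tag{7}$$

This is a restricted isometry condition in which $\Lambda$ need not be close to one. It involves only the row space, so an invertible temporal filter such as the leak does not affect it.

For a candidate teacher $w^*$ we measure the unexplained part of the target by

$$\nu=\sqrt\Gamma\,|X^+(y-Xw^*)|,$$

where $X^+$ is the pseudoinverse.

**Theorem 2.** *There is a constant $C_1=C_1(\Lambda)$ with the following property. Let $k\ge1$, assume Eq. (6), and suppose that every set of at most $C_1k$ synapses is well conditioned. Let $w^*$ be any vector with at most $k$ nonzero entries, and put $\tau=k\Gamma^2/\nu^2\in(0,\infty]$.*

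*(a) Fewer than $C_1k$ synapses reach $\pi_j=\frac14$ before time $\tau$, and*

$$\int_0^\tau|\mu(t)-w^*|^2dt\le Ck\Gamma^2. \tag{8}$$

*(b) If $y=Xw^*$, then $m(t)\to w^*$ and $\mu(t)\to w^*$. Every synapse in the support of $w^*$ has $\pi_j=\Xi_j=0$ from a finite time on. The VIP weights of the limit are exactly the support of $w^*$.*

The learning rule does not use the value of $k$. For noisy data, Eq. (8) and Jensen's inequality show that the average of $\mu$ over $[0,\tau]$ is within $C\nu$ of $w^*$. This has the same form as the stability guarantee for $\ell_1$ minimization [17].

As an example, drive the unit (4) with independent inputs $r_j(s)\sim\mathcal N(0,1/n)$. Then $X=BG$, where $G_{sj}=r_j(s)$ and $B_{ss'}=\alpha(1-\alpha)^{s-s'}$ for $s'\le s$. The columns of $B$ have norms in $[\alpha,1]$, and $\|B^{-1}\|\le2/\alpha$. Suppose that

$$n\ge C_\alpha k\log(eN/k),\qquad N\ge C_\alpha n,$$

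where $C_\alpha$ is large and depends only on $\alpha$. Standard Gaussian estimates [18,19] give two properties, with a failure probability exponentially small in $n$:

- The eigenvalues of $GG^\top$ lie in $[\Gamma/4,4\Gamma]$.
- All $C_1k$-sparse vectors satisfy $\frac12|u|^2\le|Gu|^2\le2|u|^2$.

Since $|Pu|^2=(Gu)^\top(GG^\top)^{-1}Gu$, the assumptions on $X$ and $d_j$ hold with $\Lambda=8/\alpha^2$. A single input sequence of this length therefore suffices to identify every $k$-sparse teacher.

### C. Recovery below the $\ell_1$ threshold

One might suspect that the flow is minimizing the $\ell_1$ norm in disguise. The next result rules this out. We take $\alpha=1$, with columns $x_j$ independent and uniform on the unit sphere of $\mathbb R^n$, so that $d_j=1$.

**Theorem 3.** *There are absolute constants $C_2,\rho,c_2>0$ with the following property. Let $k\ge1$, $n\ge C_2(k+\log N)$ and $N\ge n^5$. With probability at least $1-3/n$, both statements below hold for every teacher $w^*$ with support $\{1,\dots,k\}$ such that*

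$$|w_1^*|\le c_2,\qquad|w^*_{i+1}|\le\rho|w_i^*|,$$

*and for the target $y=Xw^*$.*

*(a) The conclusions of Theorem 2(b) hold, and no synapse outside the support ever reaches $\pi_j=\frac14$.*

*(b) If $n<\frac1{50}k\log N$, then $w^*$ does not minimize $\|w\|_1$ subject to $Xw=y$.*

For example, take $n=\lceil2C_2k\rceil$ and $N=n^5$ with $k$ large. SaS learning then succeeds with a number of observations proportional to $k$, while $\ell_1$ minimization needs more by a factor of order $\log N$. At least $k$ observations are necessary even if the support is known.

## IV. Mechanistic analysis of the selection

In this section we first show that each synapse can carry only a finite integrated load. We then show that the gradient on any small group of synapses is controlled by the load on the teacher's synapses. Finally, we identify the term of the learning rule that is responsible.

### A. The finite budget of a synapse

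We collect the transient terms in

$$b_j=e_j^2/d_j+d_j\Xi_j,\qquad\sigma_j=\int_0^\infty b_j\,dt,\qquad\sigma=\sum_j\sigma_j .$$

**Lemma 1.** *We have $p_j\ge\frac14$ at all times, and $\sigma\le C(|y|^2+1/N)$. Moreover,*

$$\int_t^\infty a_j^2\le C\big(\pi_j(t)^3+\sigma_j\big),\qquad\int_0^\infty\pi_jm_j^2\le C, \tag{9}$$

$$\pi_j(t)\le\tfrac14\ \Longrightarrow\ \int_0^tg_j^2\ge\frac1{96\Lambda}. \tag{10}$$

*Proof.* We first work up to the first time at which some $p_j$ equals $\frac14$. There $\dot\Xi_j\le-d_j/8$ until $\Xi_j$ vanishes, so $\int d_j\Xi_j\le4/N^2$.

Let $F=\mathcal L-\frac12\sum_jd_jp_j\Xi_j$. Then $F\ge0$, $F(0)=\frac12|y|^2$, and $F$ does not depend on $\Xi$. The projected flow satisfies $\dot p_j\,\partial\mathcal L/\partial p_j=-\dot p_j^2$, and hence

$$\dot F=-|\dot m|^2-\sum_j\big(\dot p_j^2+\tfrac12d_j\Xi_j\dot p_j\big)\le-\tfrac1{16}|e|^2+\tfrac1{16}\sum_jd_j^2\Xi_j^2 .$$

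It follows that $\int|e|^2\le8|y|^2+4\Lambda/N^2$. This gives the stated bound for $\sum_j\int b_j$, and we choose $c_0$ so that the bound is at most $1/192$.

Since $|m_je_j|\le d_jm_j^2/4+e_j^2/d_j$, Eq. (2) gives

$$\tfrac14d_jm_j^2-b_j\le\dot p_j\le d_jm_j^2+b_j\qquad\text{when }\pi_j>0. \tag{11}$$

The bound $\dot p_j\ge-b_j$ also holds when $\pi_j=0$. Thus $p_j\ge\frac12-\frac1{192}$. No $p_j$ reaches $\frac14$, and the estimates above hold for all time.

Multiplying Eq. (11) by $\pi_j^2$ yields

$$\frac{a_j^2}{4d_j}-b_j\le-\frac13\frac{d}{dt}\pi_j^3\le\frac{a_j^2}{d_j}+b_j, \tag{12}$$

which is also true when $\pi_j=0$. Integrating the left inequality proves the first bound in Eq. (9). Multiplying Eq. (11) by $\pi_j$ instead proves the second.

The right side of Eq. (12) is at most $2\Lambda g_j^2+3b_j$. If $\pi_j(t)\le\frac14$, its integral over $[0,t]$ is at least $\frac13(\frac18-\frac1{64})=\frac7{192}$. This proves Eq. (10). ∎

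Equation (12) identifies $\pi_j^3$ as the remaining budget of the synapse, spent at a rate comparable to the squared load.

*Proof of Theorem 1.* The claim on $\Xi_j$ follows from $p_j\ge\frac14$. With $H=X^\top X$,

$$2(\mathcal L-\mathcal L_{\min})=g\cdot H^+g+\sum_jd_jp_j(\pi_jm_j^2+\Xi_j).$$

By Lemma 1 and $g=a+e$, this quantity is integrable in time. It is also nonincreasing, so it is $o(1/t)$. Since $g$ lies in the range of $H$, we obtain $g\to0$ and $\pi_jm_j^2\to0$. Consequently

$$a\to0,\qquad e\to0. \tag{13}$$

The function $p_j(t)+\int_0^tb_j$ is nondecreasing and bounded, so $\pi_j$ converges. If its limit is positive, then $m_j\to0$.

Finally, $b_j\to0$. If $\liminf|m_j|>0$, the unclipped velocity of $p_j$, which is at least $\frac14d_jm_j^2-b_j$, eventually exceeds a positive constant. Then $p_j$ reaches one and stays there. ∎

### B. Competition between synapses

A vector $g$ in the row space satisfies $|g_T|^2=g\cdot Pg_T$. For a well conditioned set $T$, it follows that

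$$|g_T|^2\le\frac\Lambda\Gamma|g|^2. \tag{14}$$

The next estimate bounds the whole gradient by the load on the teacher's support.

**Lemma 2.** *Assume Eq. (6). Let $w^*$ be any vector supported on $S$, and let $T\supseteq S$ be well conditioned. At any time at which $\pi_j\ge\frac14$ for all $j\notin T$,*

$$\frac{|g|}{\sqrt\Gamma}+\frac{|\mu-w^*|}{\Gamma}\le C\Big(|a_S|+|e|+\frac\nu\Gamma\Big). \tag{15}$$

*Proof.* Let $u=w^*-\mu$, let $\xi=X^+(y-Xw^*)$, and let $U$ be the complement of $T$. We have $Pu=H^+g-\xi$, and therefore $g\cdot u\ge-|g||\xi|$.

Every synapse satisfies $a_j\mu_j=d_jp_j\pi_jm_j^2\ge0$. For $j\in U$ we also have $\mu_j=a_jp_j/(d_j\pi_j)$, where the factor $p_j/(d_j\pi_j)$ lies between $1/(3\Lambda)$ and $3\Lambda$. Hence

$$a\cdot u=a_S\cdot u-\sum_{j\notin S}a_j\mu_j\le|a_S||u|-\frac{|a_U|^2}{3\Lambda}.$$

The wrongly selected synapses, those in $T\setminus S$, have dropped out because their contribution has the favorable sign. Using $g=a+e$, we get

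$$|a_U|^2\le3\Lambda\big[(|a_S|+|e|)|u|+|g||\xi|\big]. \tag{16}$$

By Eq. (14) and $\Gamma\ge2\Lambda$,

$$|g|\le\sqrt2\,|g_U|\le\sqrt2\,(|a_U|+|e|).$$

Also $|u_U|=|\mu_U|\le3\Lambda|a_U|$. By Eq. (7),

$$|u_T|\le\sqrt{\Lambda\Gamma}\,|Pu_T|\le\sqrt{\Lambda\Gamma}\,\big(\Lambda|g|+|\xi|+|u_U|\big).$$

Put $\beta=\sqrt\Gamma(|a_S|+|e|)+|\xi|$. These bounds give $|g|\le C(|a_U|+\beta)$ and $|u|\le C\sqrt\Gamma(|a_U|+\beta)$. Equation (16) becomes $|a_U|^2\le C\beta(|a_U|+\beta)$, so $|a_U|\le C\beta$. Therefore $|g|\le C\beta$ and $|u|\le C\sqrt\Gamma\beta$. Since $|\xi|=\nu/\sqrt\Gamma$, this is Eq. (15). ∎

*Proof of Theorem 2.* Let $S$ be the support of $w^*$. By Lemma 1 and the choice of $\tau$,

$$\int_0^\tau\big(|a_S|+|e|+\nu/\Gamma\big)^2dt\le Ck. \tag{17}$$

Take $C_1\ge2$ to be an integer, and let $K=(C_1-1)k$. Suppose that $K$ synapses reach $\pi_j=\frac14$ before time $\tau$. Let $t'$ be the first time by which this has happened, and let $V$ be a set of $K$ synapses that have done so by time $t'$.

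For $t<t'$, the set $T=S\cup\{j:\pi_j(t)<\frac14\}$ has at most $C_1k$ elements, so Lemma 2 applies. Equations (10), (14), (15) and (17) give

$$\frac K{96\Lambda}\le\int_0^{t'}|g_V|^2\le\frac\Lambda\Gamma\int_0^{t'}|g|^2\le Ck .$$

The last constant does not depend on $C_1$, so this is impossible when $C_1$ is large. Thus Lemma 2 applies throughout $[0,\tau)$, and Eq. (8) follows from Eqs. (15) and (17).

If $y=Xw^*$, then $\nu=0$ and $\tau=\infty$. Equations (13) and (15) give $\mu\to w^*$. Off the support, $|m_j|\le4|\mu_j|\to0$. On the support, $|m_j|\ge|\mu_j|$ stays away from zero. Theorem 1 then gives $\pi_j=0$, and hence $m_j=\mu_j$, from a finite time on. ∎

This explains why so few weights become VIP. The $k$ true synapses have a total budget of order $k$. While they spend it, the gradient can pay for only $O(k)$ others.

### C. Role of the stochastic plasticity

Reference [1] also tests a rule in which the terms proportional to the Gaussian noise are removed from the updates of $m$ and $\pi$. For the model (3), the averaged rule is then

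$$\dot m_j=p_jg_j,\qquad\dot p_j=m_jg_j. \tag{18}$$

This is a diagonal linear network, and the mirror-flow argument of Ref. [8] shows that it misses the teacher.

**Proposition.** *Let $y=Xw^*$, where $|w^*|\le\frac15$ and the support $S$ of $w^*$ is well conditioned. Under Eq. (18), with the same initialization,*

$$|\mu_S(t)|\le26\sqrt{\Lambda/\Gamma}\,|w^*|\qquad\text{for all }t.$$

*Proof.* Until some $p_j$ reaches one, we have $p_j^2-m_j^2=\frac14$ and $|\mu_j|<\sqrt3/2$. Hence $\dot\mu_j=(\frac1{16}+4\mu_j^2)^{1/2}g_j$. With $\psi(x)=\frac12\operatorname{arsinh}(8x)$ applied entrywise, this reads $\frac d{dt}\psi(\mu)=g$. Thus $\psi(\mu)$ stays in the row space. On $[-\sqrt3/2,\sqrt3/2]$ we have $\frac47\le\psi'\le4$.

The quantity $\sum_j\int_{\mu_j}^{w_j^*}(w^*_j-x)\psi'(x)\,dx$ has time derivative $-g\cdot(w^*-\mu)\le0$. Therefore $\frac27|\mu-w^*|^2\le2|w^*|^2$, and

$$|\mu|\le(1+\sqrt7)|w^*|<\sqrt3/2 .$$

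So no $p_j$ ever reaches one. Applying Eq. (14) to $\psi(\mu)$ gives $|\mu_S|\le\frac74|\psi(\mu)_S|\le7\sqrt{\Lambda/\Gamma}\,|\mu|$. ∎

Without the stochastic terms, the teacher's synapses acquire a fraction $O(\sqrt{n/N})$ of their strength. With them, they acquire all of it.

## V. Conclusion

In this study we asked what the VIP weights of an SaS ensemble are. When the output is linear in the weights and the inputs are well conditioned, they are the synapses of the sparse network that generated the data. An unreliable synapse that carries signal also injects noise, and gradient descent responds by making it reliable. This feedback alone gives exact recovery at the sample size of compressed sensing, and below the $\ell_1$ threshold for rapidly decaying weights.

The analysis also bears on how a trained ensemble should be read. In Theorem 2(b), all but $O(k)$ synapses end with $\pi_j\in[\frac14,\frac34]$ and $m_j=0$. The average spike probability can therefore be far from the true fraction of absent connections.

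Our theorems concern the averaged gradient flow under the normalization (5). They do not cover finite learning rates or backpropagation through a nonlinear feedback loop, and they do not produce the peak at $\pi=1$ seen in some experiments of Ref. [1]. Equation (2) remains exact in a nonlinear recurrent network, but there the sensitivities $d_j$ change during learning and may become negative. Controlling them is the natural next step.

## Appendix A: Derivation of the recovery below the $\ell_1$ threshold

In this appendix we prove Theorem 3. We write $w_i=w_i^*$ and $z=y-X\mu$, so that $g_j=x_j\cdot z$. The idea is that the true synapses consolidate one after another. The residual $z$ then visits $k$ orthogonal directions in turn, and no false synapse accumulates much gradient.

All constants $C$ are now absolute. We will choose a large constant $A$ and a small constant $\delta\le\frac12$, and no $C$ depends on either. We then choose $\rho\le\frac12$, $c_2$ and $C_2$ so that

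$$\sqrt A\,\rho\le\delta,\qquad k/n\le\delta,\qquad\sigma\le\delta^2 .$$

Note that $\Gamma\ge n^4$.

### 1. Geometry of the inputs

Let $\phi_j=x_jx_j^\top-I/n$. These matrices are independent, centered and traceless, and $\|\phi_j\|_F\le1$. For a traceless symmetric matrix $R$,

$$\mathbb E\langle\phi_j,R\rangle^2=\frac{2\|R\|_F^2}{n(n+2)} .$$

The averages $\frac1N\sum_j\phi_j$ and $\frac1N\sum_j\phi_j\otimes\phi_j$ have mean squared deviation at most $1/N$ in the Hilbert–Schmidt norm. By Chebyshev's inequality, both are within $n^{-2}$ of their means, except with probability $2n^4/N\le2/n$. On this event,

$$\|XX^\top-\Gamma I\|_F\le\frac\Gamma n,\qquad\sum_j\langle\phi_j,R\rangle^2\le\frac{3N}{n^2}\|R\|_F^2 \tag{A1}$$

for all symmetric $R$. By duality, and by the identity $(x_j\cdot z)^2=\langle\phi_j,zz^\top\rangle+|z|^2/n$,

$$\Big\|\sum_j\zeta_j\phi_j\Big\|_F\le\frac{\sqrt{3N}}n|\zeta|,\qquad\Big(\sum_j(x_j\cdot z)^4\Big)^{1/2}\le\frac{3\sqrt N}n|z|^2 \tag{A2}$$

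for all $\zeta\in\mathbb R^N$ and $z\in\mathbb R^n$.

Let $q_1,\dots,q_k$ be the Gram–Schmidt orthonormalization of $x_1,\dots,x_k$. We also require that the Gram matrix of $x_1,\dots,x_k$ have its spectrum in $[\frac12,2]$, and that

$$\sum_{i\le\min(j-1,k)}(x_j\cdot q_i)^2\le\delta^2\qquad\text{for all }j. \tag{A3}$$

Each sum is the squared projection of $x_j$ onto an independent subspace of dimension at most $k$. By concentration on the sphere, a union bound, and the standard bound on extreme singular values [19], these requirements fail with probability at most $1/(2n)$ when $C_2$ is large.

On these events, $\{1,\dots,k\}$ is well conditioned and Eq. (6) holds with $\Lambda=4$. We also have $|g|^2\ge\Gamma|z|^2/2$. Finally $|y|\le2|w_1|$, so Eq. (5) and $\sigma\le\delta^2$ hold when $c_2$ is small and $C_2$ is large.

### 2. Consolidation in order of size

Put $t_0=0$, $t_i=A\Gamma^2/w_i^2$ for $1\le i<k$, and $t_k=\infty$. Let $I_i=[t_{i-1},t_i)$. During $I_i$ we call the synapses $j>i$ *dormant*.

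Let $t_*$ be the infimum of the times at which a dormant synapse has $\pi_j\le\frac14$. We will show that $t_*=\infty$. Until then, all time integrals are restricted to $[0,t_*)$, and $\|\cdot\|$ denotes the $L^2$ norm on this interval.

On $I_i$, apply Lemma 2 to the teacher truncated to its first $i$ entries, with $S=T=\{1,\dots,i\}$. Its value of $\nu$ is at most $4|w_{i+1}|$, where $w_{k+1}=0$. We obtain

$$|z|+\frac{|\mu_i-w_i|}\Gamma\le C\Big(|a_<|+|a_i|+|e|+\frac{|w_{i+1}|}\Gamma\Big), \tag{A4}$$

where $a_<=(a_1,\dots,a_{i-1})$ on $I_i$.

Let $C_3$ be the constant in the second bound of Eq. (9). We claim that, for each $i<k$ with $t_i\le t_*$, the inequality $\pi_i\le C_3/\Gamma^2$ holds at some time no later than $t_i$.

Suppose that $t_{i-1}\le t_*$ and that the claim holds for all $l<i$. The first bound of Eq. (9) gives

$$\sum_{l<i}\int_{t_l}^\infty a_l^2\le C(k\Gamma^{-6}+\sigma)\le C\delta^2 .$$

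We also have $\int a_i^2\le C$ and $\int|e|^2\le\sigma$. For $i<k$, $t_iw_{i+1}^2/\Gamma^2\le A\rho^2\le1$. Equation (A4) therefore yields

$$\int_{I_i}\Big(|z|^2+\frac{(\mu_i-w_i)^2}{\Gamma^2}\Big)\le C_4, \tag{A5}$$

with $C_4$ independent of $i$ and $A$. We choose $A=4(C_4+1)$.

Now let $i<k$ and $t_i\le t_*$. The length of $I_i$ is at least $t_i/2$, and $m_i^2\ge\mu_i^2\ge\frac12w_i^2-(\mu_i-w_i)^2$. Hence

$$\int_{I_i}m_i^2\ge(A/4-C_4)\Gamma^2=\Gamma^2 .$$

Since $\int\pi_im_i^2\le C_3$, the claim follows for $i$. By induction, Eq. (A5) holds on every window, and

$$\|z\|^2\le C_4k,\qquad\|a_<\|\le C\delta. \tag{A6}$$

### 3. Isotropy of the background

A dormant synapse has $\kappa_j=p_j/\pi_j\in[\frac13,3]$ and $\mu_j=\kappa_j(x_j\cdot z-e_j)$. Define

$$\gamma=1+\frac1n\sum_{j>k}\kappa_j\ge\frac\Gamma4,\qquad Q=\sum_{j>k}\kappa_j\phi_j .$$

Substituting the dormant means into $z=y-X\mu$, we find on $I_i$ that

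$$\gamma z=\sum_{l\le i}(w_l-\mu_l)x_l+\sum_{i<l\le k}w_lx_l-Qz+\chi. \tag{A7}$$

The remainder is

$$\chi=\sum_{j>i}\kappa_je_jx_j-\sum_{i<j\le k}\kappa_j(x_j\cdot z)x_j,\qquad|\chi|\le C(\sqrt\Gamma|e|+|z|).$$

We next bound $Qz$. Since $\kappa_j(0)=1$, Eq. (A1) gives $\|Q(0)\|_F\le\Gamma/n+k\le2\Gamma/n$. For $j>k$, Eq. (11) and $m_j=(g_j-e_j)/\pi_j$ give

$$|\dot\kappa_j|=|\dot p_j|/\pi_j^2\le C(g_j^2+b_j).$$

Both inequalities in Eq. (A2), together with $\sqrt N\le\Gamma$, then imply

$$\|\dot Q\|_F\le\frac{C\Gamma}n\Big(|z|^2+\sum_jb_j\Big).$$

By Eq. (A6),

$$\|Q(0)\|_F+\int\|\dot Q\|_F\le C\Gamma k/n\le C\delta\Gamma .$$

Let $\Theta=\sup_{|u|=1}\|u\cdot z\|$, which is finite by Eq. (A6). Summing over rows shows that a constant matrix $M$ satisfies $\|Mz\|\le\Theta\|M\|_F$. Writing $Q(t)=Q(0)+\int_0^t\dot Q$ and using Minkowski's integral inequality, we conclude that

$$\|Qz\|\le C\delta\Gamma\Theta. \tag{A8}$$

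### 4. Dormant synapses remain unselected

Let $\Pi_i$ be the projection onto the orthogonal complement of $x_1,\dots,x_{i-1}$. Applying it to Eq. (A7) gives $z=z_0+z_1+z_2$ on $I_i$, where

$$z_0=\frac{w_i-\mu_i}\gamma\,\Pi_ix_i,\qquad z_1=\frac1\gamma\sum_{i<l\le k}w_l\Pi_ix_l,\qquad z_2=(I-\Pi_i)z+\frac{\Pi_i(\chi-Qz)}\gamma .$$

We bound the three terms in turn. Let $u$ be a unit vector.

The vector $\Pi_ix_i$ is a multiple of $q_i$ of length at most one. By Eq. (A5),

$$\int_{I_i}(u\cdot z_0)^2\le C(u\cdot q_i)^2. \tag{A9}$$

For $h\ge1$ and $i+h\le k$, the vector $\Pi_ix_{i+h}$ has length at most one and lies in the span of $q_i,\dots,q_{i+h}$. Hence $\sum_i(u\cdot\Pi_ix_{i+h})^2\le h+1$. Also $t_iw_{i+h}^2/\Gamma^2\le A\rho^{2h}$. Summing over $h$ with the triangle inequality,

$$\|u\cdot z_1\|\le4\sqrt A\sum_{h\ge1}\rho^h\sqrt{h+1}\le C\delta. \tag{A10}$$

The bound on the Gram matrix gives

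$$|(I-\Pi_i)z|\le\sqrt2\,|(g_1,\dots,g_{i-1})|\le\sqrt2\,(|a_<|+|e|).$$

With Eqs. (A6) and (A8) and the bound on $\chi$, this yields

$$\|z_2\|\le C\big(\delta+\sqrt k/\Gamma+\delta\Theta\big)\le C\delta(1+\Theta). \tag{A11}$$

Together, Eqs. (A9)–(A11) give $\Theta\le C+C\delta(1+\Theta)$. For small $\delta$ it follows that $\Theta\le C$ and $\|z_2\|\le C\delta$.

Suppose that $t_*<\infty$. By continuity, some synapse $j$ is dormant throughout $[0,t_*)$ and has $\pi_j(t_*)\le\frac14$. Only the windows with $i<j$ meet $[0,t_*)$. Taking $u=x_j$ in Eqs. (A9)–(A11) and using Eq. (A3), we get $\|g_j\|\le C\delta$. For small $\delta$ this contradicts Eq. (10).

Thus $t_*=\infty$, and no synapse $j>k$ reaches $\pi_j=\frac14$. Lemma 2 now applies at all times with $S=T=\{1,\dots,k\}$ and $\nu=0$. The last paragraph of the proof of Theorem 2 completes the proof of part (a).

### 5. Failure of $\ell_1$ minimization

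Part (b) is an instance of the known lower bound for $\ell_1$ recovery [20]. We include a short proof for spherical columns.

Put $\theta=\frac14\sqrt{\log N}$, so that $\theta^2\le n/2$, and fix a unit vector $u$. The variable $x_j\cdot u$ has the law of $Z_1/|Z|$, where $Z$ is a standard Gaussian vector in $\mathbb R^n$. Its absolute value is at least $\theta/\sqrt n$ whenever $|Z_1|\ge2\theta$ and $\sum_{l\ge2}Z_l^2\le2n$. For large $N$ this event has probability at least $N^{-1/2}$. Hence it fails for all $j$ with probability at most $e^{-\sqrt N}$.

The sphere has a net of mesh $n^{-1/2}$ with at most $(3\sqrt n)^n$ points, and $\sqrt N\ge n^{5/2}$. For large $C_2$, a union bound shows that, except with probability $1/(2n)$,

$$\max_j|x_j\cdot u|\ge\frac{\theta-1}{\sqrt n}\ge\frac15\sqrt{\frac{\log N}n}\qquad\text{for all unit }u .$$

If $w^*$ minimizes the $\ell_1$ norm, linear programming duality provides a vector $\lambda$ with $x_i\cdot\lambda=\operatorname{sign}w_i$ for $i\le k$ and $|x_j\cdot\lambda|\le1$ for all $j$. The first condition gives $|\lambda|^2\ge k/2$. The second gives $|\lambda|^2\le25n/\log N$. Therefore $n\ge\frac1{50}k\log N$, which proves part (b). The failure probabilities sum to at most $3/n$. ∎
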